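# A Short Proof of the Local Optimality of HSIC and Generalized Distance Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edelmann and Goeman (*Statist. Sci.* **37** (2022) 562–579) showed that the Hilbert–Schmidt Independence Criterion (HSIC) and generalized distance covariance, with a linear kernel on the response, arise from a locally most powerful test in stochastic process regression. We give a short, self-contained proof that uses only the mean and covariance of the process and never differentiates under an integral sign. If $u$ is the conditional log-likelihood ratio, then $e^u-1-u$ is nonnegative and its mean is known exactly, so one application of Scheffé's lemma gives the local power of every test. The argument extends to general likelihoods, including models for heavy-tailed and survival data.

*Key words and phrases:* Distance covariance, global test, Hilbert–Schmidt Independence Criterion, locally most powerful, Scheffé's lemma.

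## 1. INTRODUCTION

Distance covariance [16], HSIC [6] and the global test [5] were developed at about the same time in three different fields. Sejdinovic et al. [15] proved the equivalence of the first two, and Hua and Ghosh [9] related them to kernel machine regression. Edelmann and Goeman [3] joined all three. Their central result, [3], Theorem 3, states that the common statistic is locally most powerful when the regression function is a small multiple of a centered process whose covariance is the kernel. The process need not be Gaussian, and the kernel need not have a feature map.

Such results are traditionally obtained by a score calculation. The likelihood is expanded to second order in the random effect, and the expansion is integrated [1, 2, 11, 12]. To conclude finite-sample optimality, one must justify passing to the limit under two integrals, over the random effect and over the data. This is the route of Goeman, van de Geer and van Houwelingen [5], on whose lemmas [3] relies. For asymptotic optimality, Gu [7] uses differentiability in quadratic mean to remove conditions on third moments.

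In this article, we replace the score calculation and both of its justifications by the inequality $e^u\ge 1+u$ and Scheffé's lemma [14]. Using convergence of integrals in place of a dominating function is an old device, familiar from rank tests [8] and from differentiability in quadratic mean ([17], Lemma 7.6). Our final step is the argument of Neyman and Pearson [13]. What we contribute is the choice of a remainder for which the hypotheses of Scheffé's lemma hold without any estimate. We are not aware of an earlier proof along these lines.

Section 2 fixes the notation. Section 3 states the main theorem and compares the two routes. Section 4 treats general likelihoods and nuisance covariates. All proofs are in the Supplementary Material at the end of the article. The proof of the main theorem is Section S.1, and it depends on none of the others.

## 2. PROBLEM DESCRIPTION

Fix predictors $X_1,\dots,X_n$ in a set $\mathcal X$. Let $V$ be a real stochastic process on $\mathcal X$ with $\mathbb E[V(s)]=0$ and $\mathbb E[V(s)V(t)]=k(s,t)$. The process enters only through
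$$w=(V(X_1),\dots,V(X_n))^t,$$
which may be any centered random vector with covariance matrix $K=(k(X_i,X_j))_{i,j}$. Given $w$, the responses $y=(y_1,\dots,y_n)^t$ are independent with
$$y_i\sim\mathcal N(\mu+\tau w_i,\sigma^2), \tag{1}$$
where $\mu\in\mathbb R$ and $\sigma>0$ are known and $\tau\in\mathbb R$. We test $H_0:\tau^2=0$ against $H_1:\tau^2>0$ in the marginal model, in which $w$ is integrated out.

Throughout, $\mathbb E$ and $\mathbb P$ refer to the model at $\tau=0$. Thus $y$ has its null distribution and is independent of $w$.

A *test* is a measurable function $\psi$ of $y$ with values in $[0,1]$. We write $\omega_\psi(\tau)$ for its power in the marginal model. Its *size* is $\omega_\psi(0)=\mathbb E\psi$, and its *slope* is
$$\dot\omega_\psi=\lim_{\tau\to0}\frac{\omega_\psi(\tau)-\omega_\psi(0)}{\tau^2}.$$

A test is *based on* a statistic $T$ if, for some threshold $c\in\mathbb R$, it equals $1$ on $\{T>c\}$ and $0$ on $\{T<c\}$. Such tests exist for every size in $(0,1)$. As in [3, 5], we call $T$ *locally most powerful* if every test based on $T$ has the largest slope among all tests of the same size. Translating $T$ or multiplying it by a positive constant does not affect this property.

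## 3. LOCAL OPTIMALITY IN THE GAUSSIAN REGRESSION MODEL

### 3.1 The Three Statistics

We first recall the algebra that links the three tests. Let $l$ be a kernel on the responses, with kernel matrix $L$. Let $D^k$ be the matrix of the induced premetric $\frac12\{k(x,x)+k(x',x')\}-k(x,x')$, and define $D^l$ likewise. With $C=I-\frac1n\mathbf 1\mathbf 1^t$, the sample measures are
$$\widehat{\mathrm{HSIC}}=\frac1{n^2}\operatorname{tr}(CKC\,CLC),\qquad \widehat{\mathcal V}^2=\frac1{n^2}\operatorname{tr}(CD^kC\,CD^lC).$$
For vectors $\xi_i$ and $\eta_i$ in two inner product spaces, the global test statistic, normalized as in [3], equation (19), is
$$\widehat{GT}(\xi,\eta)=\frac1{n^2}\sum_{i,j=1}^n\langle\xi_i,\xi_j\rangle\langle\eta_i-\bar\eta,\eta_j-\bar\eta\rangle .$$

**PROPOSITION 1** ([3], Theorem 2). *We have $\widehat{\mathrm{HSIC}}=\widehat{\mathcal V}^2$. If $K_{ij}=\langle\xi_i,\xi_j\rangle$ and $L_{ij}=\langle\eta_i,\eta_j\rangle$, as for linear kernels or kernels with feature maps, then both equal $\widehat{GT}(\xi,\eta)$.*

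The proof is standard and is included for completeness.

### 3.2 The Main Theorem

The following is [3], Theorem 3, together with a uniform expansion of the power.

**THEOREM 1.** *In model (1), let*
$$\widehat T=\frac1{n^2}\sum_{i,j=1}^n k(X_i,X_j)(y_i-\mu)(y_j-\mu),\qquad S=\frac{n^2}{2\sigma^4}\,\widehat T-\frac{\operatorname{tr}K}{2\sigma^2}.$$
*Then, as $\tau\to0$ and uniformly over all tests $\psi$,*
$$\omega_\psi(\tau)=\mathbb E\psi+\tau^2\,\mathbb E[\psi S]+o(\tau^2), \tag{2}$$
*and $\widehat T$ is locally most powerful.*

Replacing $\mu$ by $\bar y$ turns $\widehat T$ into $n^{-2}y^tCKCy$. This is $\widehat{\mathrm{HSIC}}=\widehat{\mathcal V}^2$ for the kernel $l(y,y')=yy'$.

**REMARK 1.** The other usual forms of local optimality also follow from (2). Let $\psi^*$ be based on $S$ with threshold $c$, and let $\psi$ be a test with $\mathbb E\psi\le\mathbb E\psi^*$.

(i) If $c\ge0$, then $\dot\omega_\psi\le\dot\omega_{\psi^*}$, even when the sizes differ.

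(ii) If $K\ne0$, then either $\psi=\psi^*$ almost surely, or $\omega_\psi(\tau)<\omega_{\psi^*}(\tau)$ for all sufficiently small $\tau\neq0$. In particular, the locally most powerful test of each size in $(0,1)$ is unique.

### 3.3 Comparison with the Score Calculation

The score calculation differentiates the marginal density at each fixed $y$. Since $w$ has only two moments, this requires a bound on the Taylor remainder that is valid for arbitrarily large $w$. A further bound, integrable in $y$, is needed to pass from the density to the power. One can shorten this by integrating over $y$ first. One must then still differentiate twice under the Gaussian integral, bound the resulting Hessian globally, and take a Taylor remainder through the expectation over $w$.

Our proof needs none of these steps. If $u$ is the log-likelihood ratio given $w$, then
$$R_\tau=\frac{e^u-1-u}{\tau^2}$$
is nonnegative. Its mean does not depend on $\tau$ and equals the mean of its pointwise limit. This forces convergence in $L^1$, jointly in $y$ and $w$.

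The argument also explains why $\widehat T$ appears. Let $K\ne0$ and $\kappa=\operatorname{tr}K/(2\sigma^2)$. Section S.1 shows that the marginal law of $y$ is exactly
$$P_\tau=(1-\kappa\tau^2)P_0+\kappa\tau^2G_\tau ,$$
where $G_\tau$ is the probability measure with $P_0$-density $\mathbb E[R_\tau\mid y]/\kappa$. This density tends to $\widehat T/\mathbb E\widehat T$ in $L^1$. For small $\tau$, the alternative is therefore a slight contamination of the null, and $\widehat T$ is proportional to the limiting likelihood ratio of the contaminant.

## 4. EXTENSIONS TO OTHER MODELS

### 4.1 General Likelihoods

Suppose now that, given $w$, the responses are independent and $y_i$ has probability density $\exp f_i(\tau w_i;y_i)$ with respect to a fixed $\sigma$-finite measure. The $f_i$ are real-valued and jointly measurable. We suppress the argument $y_i$, and primes denote derivatives in the first argument.

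**THEOREM 2.** *Assume that there are $\delta,\varepsilon>0$ and a function $M$ of $y$ with $\mathbb Ee^{\varepsilon M}<\infty$ such that, for almost all $y$, each $f_i$ is twice differentiable on $[-\delta,\delta]$ with $|f_i'|,|f_i''|\le M$ there. Then (2) holds, uniformly over all tests, with*
$$S=\frac12\Bigg(\sum_{i=1}^nK_{ii}f_i''(0)+\sum_{i,j=1}^nK_{ij}f_i'(0)f_j'(0)\Bigg), \tag{3}$$
*and $S$ is locally most powerful.*

For constant $M$, this is [3], Theorem 5, with its bound on the derivatives read as uniform in the data. That case covers $t$-distributed errors. Allowing $M$ to vary covers Gaussian errors with known offsets, where $M$ grows linearly in $\|y\|$.

It also covers the proportional hazards model with noninformative censoring and known continuous cumulative baseline hazard $\Lambda$. There $f_i'(r)=\Delta_i-\Lambda(t_i)e^r$, where $t_i$ is the follow-up time and $\Delta_i$ the event indicator. Under $H_0$ the $\Lambda(t_i)$ are independent and stochastically at most standard exponential, so we may take $M=1+e^\delta\sum_i\Lambda(t_i)$.

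**REMARK 2.** The bound on the derivatives cannot be allowed to depend arbitrarily on the data. Section S.3 gives a model in which $f_1$ is smooth for every $y$ and (3) is the score of the marginal likelihood, yet (3) is not locally most powerful. Computing the score is therefore not by itself a proof of optimality.

### 4.2 Unknown Intercept and Nuisance Covariates

In [3], the statistic with estimated $\mu$ is treated as a substitute for the optimal one. A standard invariance argument gives it an exact optimality property. For Gaussian $w$, this belongs to the classical theory of locally best invariant tests; see [10].

**COROLLARY 1.** *In model (1), replace $\mu\mathbf 1$ by $Z\beta$, where $Z$ is a fixed matrix and $\beta$ is unknown. Let $C_Z$ be the orthogonal projection onto the orthogonal complement of the column space of $Z$. Then $y^tC_ZKC_Zy$ is locally most powerful among the tests satisfying $\psi(y+Z\beta)=\psi(y)$ for all $y$ and $\beta$. For $Z=\mathbf 1$, this statistic is $n^2\,\widehat{\mathrm{HSIC}}$ with the linear kernel on $y$.*

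## 5. DISCUSSION

The local optimality of HSIC and generalized distance covariance comes from two facts: a likelihood ratio has mean one, and the exponential function lies above its tangent. The proof needs no symmetry, higher moments or series expansion of the process. For general likelihoods, a quadratic lower bound takes the place of the tangent.

As in [3], Theorem 1 concerns a fixed design and a linear kernel on the response. The comparison in Section 3.3 refers to the route through [5] indicated in the main text of [3]; we have not had access to its supplement [4].

## SUPPLEMENTARY MATERIAL

### S.1 Proof of Theorem 1

Put $z=(y-\mu\mathbf 1)/\sigma$, $v=w/\sigma$ and $\kappa=\frac12\mathbb E\|v\|^2=\operatorname{tr}K/(2\sigma^2)$. Under $\mathbb P$, the vector $z$ is standard normal and independent of $v$. Given $v$, the likelihood ratio of (1) against the null is $e^u$, where
$$u=\tau\langle z,v\rangle-\tfrac12\tau^2\|v\|^2 .$$
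Hence $\omega_\psi(\tau)=\mathbb E[\psi e^u]$ and $\mathbb Ee^u=1$. Since $v$ is centered, $\mathbb E[u\mid y]=-\kappa\tau^2$.

As $\tau\to0$, we have pointwise
$$0\le R_\tau:=\frac{e^u-1-u}{\tau^2}\;\longrightarrow\;R_0:=\tfrac12\langle z,v\rangle^2 .$$
Both $R_\tau$ and $R_0$ have mean $\kappa$. Therefore
$$\mathbb E|R_\tau-R_0|=2\,\mathbb E(R_0-R_\tau)^+\longrightarrow0 \tag{4}$$
by dominated convergence, because $(R_0-R_\tau)^+\le R_0$. (This is Scheffé's lemma.)

Now insert $e^u=1+u+\tau^2R_\tau$ into $\mathbb E[\psi e^u]$. Since $\mathbb E[R_0\mid y]=z^tKz/(2\sigma^2)=S+\kappa$, we get
$$\omega_\psi(\tau)=\mathbb E\psi+\tau^2\,\mathbb E[\psi S]+\tau^2\,\mathbb E[\psi(R_\tau-R_0)].$$
By (4), this proves (2) uniformly in $\psi$.

Finally, let $\psi^*$ be based on $\widehat T$, and hence on $S$ with some threshold $c$. For any test $\psi$ we have $(\psi^*-\psi)(S-c)\ge0$, so (2) gives
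$$\dot\omega_{\psi^*}-\dot\omega_\psi=\mathbb E\big[|\psi^*-\psi|\,|S-c|\big]+c\,(\mathbb E\psi^*-\mathbb E\psi). \tag{5}$$
This is nonnegative when the sizes agree. ∎

### S.2 Proof of Theorem 2

Put $a_i=f_i'(0)$. For $r\in\mathbb R^n$, define
$$u(r)=\sum_i\{f_i(r_i)-f_i(0)\},\qquad h(r)=e^{u(r)}-1-\langle a,r\rangle,$$
$$q(r)=\tfrac12\Big(\langle a,r\rangle^2+\sum_if_i''(0)r_i^2\Big).$$
For almost all $y$, Taylor's formula gives $h(\tau r)/\tau^2\to q(r)$ for every $r$.

Decrease $\delta$ so that $\sqrt n\,\delta\le\varepsilon/2$. For $\|r\|\le\delta$, we have $|u(r)|\le\sqrt nM\|r\|$ and $|u(r)-\langle a,r\rangle|\le M\|r\|^2$. Since $|e^u-1-u|\le u^2e^{|u|}$, it follows that
$$|h(r)|\le\big(nM^2e^{\varepsilon M/2}+M\big)\|r\|^2\qquad(\|r\|\le\delta). \tag{6}$$
For larger $r$, positivity of $e^{u(r)}$ gives
$$h(r)\ge-\big(\delta^{-2}+\sqrt nM\delta^{-1}\big)\|r\|^2\qquad(\|r\|>\delta).$$
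Let $B$ be the sum of the two bracketed factors. Then $\mathbb EB<\infty$, and $h(r)\ge-B\|r\|^2$ for all $r$.

Because $\mathbb Ee^{u(r)}=1$, we have $\mathbb Eh(r)=-\langle\mathbb Ea,r\rangle$. By (6), this linear function is $O(\|r\|^2)$ near $0$, so it vanishes identically. Dominated convergence, again using (6), then gives $\mathbb Eq(r)=0$ for each fixed $r$.

Consequently,
$$0\le R_\tau:=\frac{h(\tau w)}{\tau^2}+B\|w\|^2\;\longrightarrow\;R_0:=q(w)+B\|w\|^2$$
almost surely. By independence of $y$ and $w$, both variables have mean $\mathbb EB\cdot\operatorname{tr}K$. Thus (4) applies, and $h(\tau w)/\tau^2\to q(w)$ in $L^1$.

Since $w$ is centered and independent of $y$, we have $\mathbb E[\psi\langle a,w\rangle]=0$. Hence, uniformly in $\psi$,
$$\omega_\psi(\tau)=\mathbb E[\psi e^{u(\tau w)}]=\mathbb E\psi+\mathbb E[\psi h(\tau w)]=\mathbb E\psi+\tau^2\,\mathbb E[\psi q(w)]+o(\tau^2).$$
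As $\mathbb E[q(w)\mid y]=S$, this is (2). Optimality follows from (5). ∎

### S.3 Remaining Proofs

*Proof of Proposition 1.* Let $d$ be the vector of diagonal entries of $K$. Then $D^k=\frac12(d\mathbf 1^t+\mathbf 1d^t)-K$, and $C\mathbf 1=0$ gives $CD^kC=-CKC$. The same holds for $l$, which proves the first claim. For the second, $C^2=C$ gives $n^2\,\widehat{\mathrm{HSIC}}=\sum_{i,j}K_{ij}(CLC)_{ij}$, and $(CLC)_{ij}=\langle\eta_i-\bar\eta,\eta_j-\bar\eta\rangle$. ∎

*Proof of Remark 1.* Part (i) is immediate from (5). For (ii), if $\psi$ has smaller size than $\psi^*$, the strict inequality follows from continuity of the power at $0$. Suppose that the sizes agree. Since $K\ne0$, the statistic $S$ is a nonconstant polynomial in $y$, so $\mathbb P(S=c)=0$. Then (5) is strictly positive unless $\psi=\psi^*$ almost surely, and (2) gives the claim. ∎

*Proof of Remark 2.* Take $n=1$ and $w=\pm1$ with equal probabilities. Let $p$ and $\Phi$ be the standard normal density and distribution function, and set
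$$e^{f_1(r;y)}=\frac{p(y)+r^2p(y+1)+r^2p(y-r^{-2})}{1+2r^2}.$$
For fixed $y$, the last term of the numerator extends smoothly to $r=0$, where it vanishes with all its derivatives. So $f_1$ is smooth in $r$. The marginal density is $e^{f_1(\tau;y)}$, and both its score for $\tau^2$ and (3) equal $S=e^{-y-1/2}-2$.

The test $1_{\{y<0\}}$ is based on $S$ and has power
$$\frac{\frac12+\tau^2\Phi(1)+\tau^2\Phi(-\tau^{-2})}{1+2\tau^2}.$$
Its size is $\frac12$ and its slope is $\Phi(1)-1<0$. The constant test $\psi=\frac12$ has the same size and the larger slope $0$. ∎

*Proof of Corollary 1.* Write $y=Z\beta+\tau w+\sigma z$, with $z$ standard normal and independent of $w$. This vector differs from $\tau C_Zw+\sigma z$ by an element of the column space of $Z$. An invariant test therefore has the same power as in model (1) with $\mu=0$ and with $w$ replaced by $C_Zw$. That vector is centered with covariance $C_ZKC_Z$. By Theorem 1, the statistic $y^tC_ZKC_Zy$ is locally most powerful in this model, and it is itself invariant. ∎
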